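# Approximating $k$-means for Separable Data in Subquadratic Time: A Sharp Threshold under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set $P$ of $n$ points in $\mathbb{R}^d$ is called separable if $\frac{\Delta_{k-1}(P)}{\Delta_k(P)} \geq 1+\gamma$, where $\Delta_i(P)$ is the optimal $i$-means cost and $\gamma>0$ is a constant. Jaiswal and Garg [12] showed that, for a large enough $\gamma$, $k$-means++ seeding gives an $O(1)$ approximation with probability $\Omega(1/k)$. One run takes $\Theta(nkd)$ time, which is quadratic when $k$ is large, and the known approximation schemes for separable data are much slower. We determine how much separation is needed to avoid quadratic time. For integer coordinates of polynomial size and any constants $\gamma>1$ and $\epsilon,\delta>0$, we give a randomized algorithm that finds a $(1+\epsilon)$-approximate clustering in time $\tilde O\big(nd+d\,k^{1+\frac{1}{2\gamma-1}+\delta}\big)$. The exponent of $k$ does not depend on $\epsilon$. For every $\gamma<1$ and $\delta>0$, we show that the randomized Strong Exponential Time Hypothesis (SETH) rules out a $(1+\epsilon)$ approximation in time $O(n^{2-\delta})$ for some $\epsilon>0$, even when $d=O(\log n)$. So, under this hypothesis, the threshold for subquadratic approximation schemes is a separation ratio of $2$.

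## 1 Introduction

Write $D(x,y)=\|x-y\|^2$ and $D(x,C)=\min_{c\in C}D(x,c)$. We study the Euclidean $k$-means problem:

> The input is a multiset $P$ of $n$ points in $\mathbb{R}^d$ and an integer $k\ge2$. The goal is to choose a set $C\subseteq\mathbb{R}^d$ of at most $k$ *centers* with the least cost
> $$\phi_C(P)=\sum_{p\in P}D(p,C).$$

Let $\Delta_i(P)$ be the least cost achievable with $i$ centers. The usual approach is $k$-means++ seeding [3] followed by Lloyd's method. Both compare every point with every center, so they take quadratic time when $k$ is proportional to $n$. We ask whether a nearly optimal clustering can be found faster when the data really has $k$ clusters.

*Previous work* Ostrovsky et al. [17] studied data for which $\Delta_{k-1}(P)\ge(1+\gamma)\Delta_k(P)$. For a large constant $\gamma$, they obtained a $1+O(1/\gamma)$ approximation in time $O(nkd+k^3d)$, and a $1+\epsilon$ approximation in time exponential in $k$. Jaiswal and Garg [12] showed that plain $k$-means++ gives an $O(1)$ approximation with probability $\Omega(1/k)$ when $\gamma=512$. They asked how it behaves at smaller separations.

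Awasthi, Blum and Sheffet [4] gave a polynomial-time approximation scheme for every constant $\gamma>0$, and Cohen-Addad and Schwiegelshohn [7] showed that local search is such a scheme. Goyal, Jaiswal and Kumar [10] reduced the running time to $O\big(dn^3(k/\epsilon)^{O(1/(\gamma\epsilon^2))}\big)$. In all three schemes the degree of the polynomial grows with $1/\epsilon$.

Without any separation condition, Dupré la Tour and Saulpic [9] and Jiang et al. [14] achieve almost-linear time, but only with a large constant approximation factor.

*Our contribution* We take up the question of [12] about intermediate separations, for arbitrary algorithms instead of one sampling procedure. The complexity of the problem turns out to change when the separation ratio crosses $2$.

**Definition 1 (Separability).** *An instance $(P,k)$ is $\gamma$-separable if $\Delta_{k-1}(P)\ge(1+\gamma)\cdot\Delta_k(P)$.*

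Throughout, input coordinates are integers of absolute value $(nd)^{O(1)}$. Arithmetic, rounding and drawing a uniform or Gaussian variable take unit time. The notation $\tilde O$ hides a polynomial in $\log(nd)$, whose degree and coefficients may depend on the parameters declared to be constants.

**Theorem 1 (Main Theorem).** *Let $\gamma,\epsilon,\delta>0$ and an integer $t\ge0$ be constants with $\gamma(t+1)>1$. There is a randomized algorithm that, on any $\gamma$-separable instance, runs in time*
$$\tilde O\Big(nd+d\cdot k^{\,1+\frac{1}{2\gamma(t+1)-1}+\delta}\Big).$$
*With probability at least $0.9$, it returns at most $k+t$ centers of cost at most $(1+\epsilon)\cdot\Delta_k(P)$, together with the nearest center of every point.*

The main case is $t=0$ and $\gamma>1$, where no extra center is used. To our knowledge, this is the first approximation scheme for high-dimensional separable data that is subquadratic for every $k$. At the separation assumed in [12], the running time is $\tilde O(nd+dk^{1.001})$ for every fixed $\epsilon$. For any constant $\gamma>0$, a constant number of extra centers brings the exponent as close to $1$ as desired.

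One step of the proof is useful by itself. For any constant $\gamma>0$, once the cost is within a polylogarithmic factor of the optimum, each exact iteration of Lloyd's method can be carried out in $\tilde O(nd)$ time with high probability (Lemma 4).

In Section 3 we show that, without extra centers, the condition $\gamma>1$ cannot be relaxed to any $\gamma<1$. There, under randomized SETH, the exponent of the running time must approach $2$ or more as $\epsilon\to0$.

*Techniques* Let $\Delta=\Delta_k(P)$. As in [12], we start from the fact that merging two optimal clusters raises the cost by at least $\gamma\Delta$. We deduce that, in any good solution, an average data point has few centers at a distance comparable to that of its nearest one. So very coarse hashing finds all nearest centers exactly.

Next, take a constant-factor solution. All but a constant number of its clusters nearly coincide with optimal clusters. Statements of this kind appear in [4, 6, 7], and the accuracy of the resulting means goes back to [17]. The difficulty is to locate the exceptions quickly. They may have cost zero, in which case sampling cannot see them.

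Two pieces of one optimal cluster can be merged at cost at most $\Delta$, against at least $\gamma\Delta$ for two optimal clusters. When $\gamma>1$, a constant number of approximate closest-pair computations exploits this gap. Afterwards each optimal cluster contains at most one piece that we have not located. We estimate the rest of that cluster by $k$-means++ sampling, following [5, 11, 13], and show that the missing piece can be replaced by one from a short list.

For the lower bound we reduce from the bichromatic closest pair problem. The obstacle, familiar from [16], is that two points of the same color may be the cheapest pair to merge. We overcome it by giving the colors different multiplicities and adding one point at the origin.

## 2 Proof of Theorem 1

Assume $\epsilon\le1$. If $\Delta=0$, sorting solves the problem. Otherwise some optimal cluster contains two distinct integer points, so $\Delta\ge1/2$.

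Let $m(A)$ be the mean of $A$. We use the centroid identity $\phi_{\{y\}}(A)=\Delta_1(A)+|A|\cdot D(m(A),y)$. Let $A_1,\dots,A_k$ be optimal clusters, with sizes $n_i$ and means $c_i$. They are nonempty by separability. Put $C_{OPT}=\{c_1,\dots,c_k\}$ and $R_i=\min_{j\ne i}\|c_i-c_j\|$. The open balls of radius $R_i/2$ around the $c_i$ are disjoint.

The *merging cost* [19] of two weighted points is
$$W\big((p,w),(p',w')\big)=\frac{ww'}{w+w'}D(p,p')=\min_y\big[wD(p,y)+w'D(p',y)\big].$$
The minimum is attained at their weighted mean.

We use two known results.

**Fact 1** ([14], Theorem 1.1 applied to a coreset, as explained there). *For each constant $\delta>0$ there is a constant $K\ge1$ such that, with constant probability, $k$ centers of cost at most $K\Delta$ can be found in time $\tilde O(nd+dk^{1+\delta})$.*

**Fact 2** ([2]). *Fix $c>1$ and let $\rho=1/(2c^2-1)$. Given $N$ points and $r>0$, one can build a data structure in time $dN^{1+\rho+o(1)}$ with query time $dN^{\rho+o(1)}$. If some stored point is within distance $r$ of the query, then with constant probability a point within distance $cr$ is returned.*

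We begin with two elementary lemmas. Part (b) of the first is a symmetric form of the merging argument in [12, 17].

**Lemma 1.** *(a) If the weighted points $(p_1,w_1),\dots,(p_b,w_b)$ have pairwise merging costs at least $\theta$, then $\sum_iw_iD(p_i,y)\ge(b-1)\theta$ for every $y$.*

*(b) For $i\ne j$ we have $W((c_i,n_i),(c_j,n_j))\ge\gamma\Delta$. In particular, $n_iR_i^2\ge\gamma\Delta$.*

*Proof.* (a) Let $w=\sum_i w_i$. The sum is smallest at the weighted mean, where it equals
$$\frac1w\sum_{i<j}w_iw_jD(p_i,p_j)\ge\frac\theta w\sum_{i<j}(w_i+w_j)=(b-1)\theta .$$
(b) Uniting $A_i$ and $A_j$ leaves $k-1$ clusters and raises the cost by exactly their merging cost. This merging cost is at most $n_iD(c_i,c_j)$. □

For a set of centers $C$ and $A\subseteq P$, write $e_C(A)=\phi_C(A)+\phi_{C_{OPT}}(A)$.

**Lemma 2.** *If $e_C(A_i)<\gamma\Delta/32$, then $C$ has a center at distance less than $R_i/4$ from $c_i$.*

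*Proof.* Each $x\in A_i$ satisfies $D(c_i,C)\le2D(x,c_i)+2D(x,C)$. Averaging over $A_i$ gives $D(c_i,C)\le2e_C(A_i)/n_i<\gamma\Delta/(16n_i)\le R_i^2/16$. □

The next two lemmas show how to assign points to centers quickly. They hold for every $\gamma>0$, and for all $K\ge1$ and $t\ge0$ bounded by a polynomial in $n$.

**Lemma 3.** *Suppose $|C|\le k+t$ and $\phi_C(P)\le K\Delta$. Then the number of centers of $C$ in any ball of radius $r$ is at most*
$$1+t+\frac{64K}{\gamma}+\frac{16nr^2}{\gamma\Delta}.$$

*Proof.* Since $e_C(P)\le2K\Delta$, Lemma 2 applies to all but at most $64K/\gamma$ clusters. For each cluster to which it applies, choose a center $s_i$ with $\|s_i-c_i\|<R_i/4$. For $i\ne j$,
$$\|s_i-s_j\|>\|c_i-c_j\|/2\ge R_i/2 .$$
So the chosen centers are distinct, and at most $t+64K/\gamma$ centers are not chosen.

Suppose the ball contains at least two chosen centers. Then each $s_i$ in it has $R_i\le4r$, and hence $n_i\ge\gamma\Delta/(16r^2)$. At most $16nr^2/(\gamma\Delta)$ clusters are this large. □

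**Lemma 4.** *Under the hypotheses of Lemma 3, with probability at least $1-1/(100n)$, the exact nearest centers of all points of $P$ can be found in time $\tilde O(nd\,(1+t+K/\gamma))$.*

*Proof.* We use the hash functions of [8]. Let $h(x)=\lfloor(\langle a,x\rangle+b)/w\rfloor$, where $a$ is a standard Gaussian vector and $b$ is uniform in $[0,w]$. Then
$$\mathbf{Pr}[h(x)\ne h(y)]\le\frac{\|x-y\|}{w}\qquad\text{and}\qquad\mathbf{Pr}[h(x)=h(y)]\le\frac{w}{\|x-y\|}.$$

Let $\ell$ be a sufficiently large multiple of $\log(nd)$. Consider the scales $r=2^j/\sqrt{2n}$ for $j=0,\dots,O(\log(nd))$, where the largest exceeds $\sqrt{K\Delta}$. At each scale, store $C$ in $\ell$ independent tables, each keyed by $\ell$ independent functions with $w=2\ell r$.

In one table, a pair at distance at most $r$ collides with probability at least $1/2$. A pair at distance more than $4\ell r$ collides with probability at most $2^{-\ell}$. By a union bound, the following holds with the stated probability for all $x\in P$ and all scales $r$: the centers that collide with $x$ in some table include all those within distance $r$, and none beyond distance $4\ell r$.

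For each $x$, go through the scales in increasing order and compute the distance to every colliding center. Stop at the first scale $r_x$ at which one of these distances is at most $r_x$. All nearest centers of $x$ have then been seen, and we break ties by index. Moreover,
$$\sum_{x\in P}r_x^2\le\sum_{x\in P}\Big(\frac1{2n}+4D(x,C)\Big)\le5K\Delta .$$
By Lemma 3, the number of distinct point–center pairs examined is at most
$$\sum_{x\in P}\Big(1+t+\frac{64K}\gamma+\frac{16n(4\ell r_x)^2}{\gamma\Delta}\Big)=O\big(n(1+t+\ell^2K/\gamma)\big).$$
Each is examined at most $\ell$ times per scale, and computing the keys takes $\tilde O((n+t)d)$ time. □

From now on, a nonempty set $B\subseteq P$ used as an argument of $W$ stands for the weighted point $(m(B),|B|)$.

**Lemma 5.** *Let $g>1$ and $\delta>0$ be constants. Given the means and sizes of between $2$ and $k$ subsets of $P$, we can find two of them whose merging cost is at most $g$ times the least one. This takes time $\tilde O(dk^{1+1/(2g-1)+\delta})$, and the failure probability can be made any positive constant.*

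*Proof.* Equal means are detected by sorting, and distinct means are at distance at least $n^{-2}$. Choose $c,\lambda>1$ with $c^2\lambda^3\le g$ and $1/(2c^2-1)<1/(2g-1)+\delta$. Number the sets in binary. Group them into $O(\log n)$ classes so that sizes in a class differ by a factor of at most $\lambda$.

Try every ordered pair of classes (possibly equal), every bit position, and each of the $O(\log(nd))$ relevant radii $r$ that are powers of $\lambda$. Using Fact 2, store the means in the first class whose bit is $0$, and query those in the second class whose bit is $1$. Keep the cheapest pair returned.

In some trial the best pair lies on opposite sides, at a distance in $[r/\lambda,r]$. With constant probability, that trial loses a factor of at most $c^2\lambda^2$ in squared distance and $\lambda$ in the weights. Repetition reduces the failure probability. □

We can now describe the algorithm. Fix $1<g<\gamma(t+1)$ with $\frac1{2g-1}\le\frac1{2\gamma(t+1)-1}+\frac\delta2$, and take $K$ from Fact 1. Let $\sigma\le1/10$ be a small positive constant, to be chosen in Lemma 10. Put
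$$\nu=\frac{\sigma^2}{64K},\qquad\eta=\frac{\nu\gamma}{32},\qquad u=\Big\lceil\frac{6K}\eta\Big\rceil,\qquad v=\Big\lceil\frac{Ku}{\sigma^2}\Big\rceil+3u+2,$$
$$\tau=\Big\lceil\frac{4v}{\sigma^2}\Big\rceil,\qquad\zeta=\frac{\sigma^2}{v(1+\ln n)}.$$
All of these except $\zeta$ are constants.

(**FastAlg**)

1. Compute centers $S$ by Fact 1, and assign the points to them by Lemma 4. Discard unused centers. The points assigned to one center form a *cell* $B$, whose center we denote by $s_B$. Initially all cells are *passive*.
2. Make *active* the $\lceil Ku/\sigma^2\rceil$ cells with the largest $\phi_S(B)$, or all cells if there are fewer. Then do the following $u+1$ times, as long as two passive cells remain: apply Lemma 5 (with $g$ and $\delta/2$) to the passive cells, and make the returned pair active.
3. Draw $\lceil20v\tau K/\zeta\rceil$ independent points, choosing $x$ with probability $D(x,S)/\phi_S(P)$. Let $Q$ be the set of means of all $\tau$-element multisets formed from these points and the centers of active cells.
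4. For each $z\in Q$ and each power $\omega$ of $1+\sigma$ in $[1,2n]$, let $L(z,\omega)$ consist of the $v$ passive cells $B$ with the least $W((z,\omega),B)$, or all passive cells if there are fewer.
5. Start from the means of the passive cells. A *move* either adds a point of $Q$, or, for some $B\in L(z,\omega)$, replaces $m(B)$ by the weighted mean of $(z,\omega)$ and $B$. A *candidate* is a set of at most $k+t$ centers obtained by at most $v$ moves. Evaluate every candidate by Lemma 4, with $2$ in place of $K$, and return the cheapest.

Any call to Lemma 4 that exceeds its time bound is abandoned. Since $|Q|=(\log n)^{O(1)}$, there are $(\log n)^{O(1)}$ lists and candidates. So **FastAlg** has the running time claimed in Theorem 1.

For the analysis, assume that the randomized calls in Steps 1 and 2 succeed, and write $e=e_S$. We say that a cluster $A_i$ and a cell $B$ are *matched* if

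- $e(A_i)\le\eta\Delta$ and $e(B)\le\eta\Delta$, and
- $s_B$ is the only center of $S$ at distance less than $R_i/2$ from $c_i$.

Each cluster and each cell is matched at most once. By Lemma 2, a matched pair has $\|s_B-c_i\|<R_i/4$.

**Lemma 6.** *At most $u$ clusters and at most $u$ cells are unmatched. If $A_i$ and $B$ are matched, then*
$$\|x-c_i\|\le2\|x-s_B\|\quad\text{for all }x\in B\setminus A_i,\tag{1}$$
*and every $T$ with $A_i\cap B\subseteq T\subseteq A_i\cup B$ satisfies*
$$\big||T|-n_i\big|\le\nu n_i\qquad\text{and}\qquad n_iD(m(T),c_i)\le16\nu\,\big(e(A_i)+e(B)\big).\tag{2}$$

*Proof.* At most $2K/\eta$ clusters have $e(A_i)>\eta\Delta$, and the same bound holds for cells. Every other cluster has a center in its open ball of radius $R_i/2$. These balls are disjoint and $|S|\le k$, so at most $2K/\eta$ of them contain a second center. Hence at most $u$ clusters are unmatched. There are at most $k$ cells, so at most $u$ cells are unmatched.

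Now let $A_i$ and $B$ be matched, and let $E$ be their symmetric difference. A point $x\in B\setminus A_i$ has $\|x-c_i\|\ge R_i/2$. Therefore
$$\|x-s_B\|\ge\|x-c_i\|-R_i/4\ge\|x-c_i\|/2\ge R_i/4,$$
which proves (1). A point $x\in A_i\setminus B$ is assigned to a center at distance at least $R_i/2$ from $c_i$, so $e(\{x\})\ge R_i^2/8$.

Thus every $x\in E$ satisfies both $e(\{x\})\ge R_i^2/16$ and $D(x,c_i)\le4e(\{x\})$. The first inequality gives $|E|\le32\eta\Delta/R_i^2\le\nu n_i$, and with it the bound on $|T|$.

The vectors $x-c_i$ sum to zero over $A_i$. So $|T|\cdot(m(T)-c_i)$ is a signed sum of such vectors over a subset of $E$. By Cauchy–Schwarz,
$$|T|^2D(m(T),c_i)\le|E|\cdot4e(E)\le4\nu n_i\big(e(A_i)+e(B)\big).$$
Using $|T|\ge n_i/2$ completes the proof of (2). □

Suppose we choose one such set $T_i$ for each of some matched clusters. Summing (2) gives
$$\sum_in_iD(m(T_i),c_i)\le16\nu\cdot4K\Delta=\sigma^2\Delta.\tag{3}$$

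**Lemma 7.** *After Step 2, any two passive cells have merging cost at least $(1-\sigma)\gamma\Delta/g$.*

*Proof.* If $B$ is matched to $A_i$, then (2) gives $D(m(B),c_i)\le32\nu\eta\Delta/n_i\le\nu^2R_i^2$. So by Lemma 1(b), two matched cells have merging cost at least
$$(1-\nu)(1-2\nu)^2\gamma\Delta\ge(1-\sigma)\gamma\Delta .$$

If two passive cells remain, then Step 2 has found $u+1$ disjoint pairs. One of these consists of two matched cells. Its merging cost was at most $g$ times that of any pair that was passive at the time, and this includes every pair that is still passive. □

Next we build, for the analysis only, a partition of $P$ whose parts the algorithm can describe. A passive cell is *settled* if it is matched, and *hidden* otherwise. Let $H$ be the union of the hidden cells. There are at most $u$ of them, and Step 2 ensures that each costs at most $\sigma^2\Delta/u$. Therefore
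$$\sum_{B\text{ hidden}}\Delta_1(B)\le\sigma^2\Delta.\tag{4}$$

Let $J$ index the clusters that are not matched to a settled cell. At most $v-u$ cells are active, so $|J|\le v$.

For $j\in J$, begin with $Z_j=A_j\setminus H$. As long as $Z_j$ contains a point $x$ that lies in a settled cell and has $D(x,S)\le\zeta\Delta/|Z_j|$, remove that point and call it *released*. The size of $Z_j$ drops by one each time, so
$$\sum_{x\text{ released}}D(x,S)\le v\cdot\zeta\Delta\,(1+\ln n)=\sigma^2\Delta.\tag{5}$$

The partition $\mathcal T$ has the following parts, each with a label $j(T)\in[k]$:

- Each nonempty $Z_j$ is a part, with label $j$.
- For a settled cell $B$ matched to $A_i$, the part $T_B$ consists of $A_i\setminus H$ and the released points of $B$. Its label is $i$. Note that $A_i\cap B\subseteq T_B\subseteq A_i\cup B$.
- For a hidden cell $B$, the part $T_B$ is $B$ itself. Its label is the index of an optimal center nearest to $m(B)$.

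**Lemma 8.** $\sum_{T\in\mathcal T}\phi_{\{c_{j(T)}\}}(T)\le(1+3\sigma)^2\Delta$.

*Proof.* For $x\in T$, compare $\|x-c_{j(T)}\|$ with $\sqrt{D(x,C_{OPT})}$. If $x$ lies in a hidden cell $B$, the excess is at most $2\|x-m(B)\|$ by the triangle inequality. If $x$ is released, the excess is at most $2\sqrt{D(x,S)}$ by (1). Otherwise it is zero. By (4) and (5), the squared excesses sum to at most $8\sigma^2\Delta$. Now apply Minkowski's inequality. □

We represent each part $T$ by a weighted point $(p_T,w_T)$, called its *proxy*. The proxy of $T_B$ is $(m(B),|B|)$. The proxy of $Z_j$ is $(z_j,\omega_j)$, where $\omega_j$ is the least power of $1+\sigma$ that is at least $|Z_j|$, and $z_j$ comes from the next lemma. In every case $w_T$ and $|T|$ are within a factor $1+\sigma$ of each other. For settled cells this follows from (2).

**Lemma 9.** *With probability at least $0.9$ over Step 3, the points $z_j$ can be chosen in $Q$ so that*
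$$\sum_{T\in\mathcal T}|T|\cdot D(m(T),p_T)\le48\sigma^2\Delta .$$

*Proof.* Hidden cells contribute nothing. For a settled cell we have $|T_B|\le2n_i$ and $D(m(T_B),m(B))\le2D(m(T_B),c_i)+2D(m(B),c_i)$. So by (3), the settled cells contribute at most $8\sigma^2\Delta$.

Fix a nonempty $Z=Z_j$. Call $x\in Z$ *near* if $D(x,S)\le\zeta\Delta/|Z|$, and *far* otherwise. By the construction of $Z$, every near point lies in an active cell $B$. Put $x'=s_B$ for a near point and $x'=x$ for a far point, and let $Z'$ be the resulting multiset. Then $\sum_{x\in Z}D(x,x')\le\zeta\Delta\le\sigma^2\Delta/v$. Since $Z\subseteq A_j$, it follows that
$$|Z|\cdot D(m(Z),m(Z'))\le\sigma^2\Delta/v\qquad\text{and}\qquad\Delta_1(Z')\le\phi_{\{c_j\}}(Z')\le4\Delta .$$

A sample equals a given far point with probability at least $\zeta/(K|Z|)$. Hence we can couple each sample with a variable $X\in Z\cup\{\bot\}$ that takes every value in $Z$ with probability exactly $\zeta/(K|Z|)$, and that equals the sample whenever $X$ is far.

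Imagine that sampling continues forever. The first $\tau$ values $X_1,\dots,X_\tau$ other than $\bot$ are independent and uniform in $Z$. Let $z_j$ be the mean of $X'_1,\dots,X'_\tau$. Then
$$\mathbf{Exp}\big[|Z|\cdot D(m(Z),z_j)\big]=|Z|\cdot D(m(Z),m(Z'))+\frac{\Delta_1(Z')}{\tau}\le\frac{2\sigma^2\Delta}v .$$
By Markov's inequality, the sets $Z_j$ together contribute at most $40\sigma^2\Delta$, except with probability $1/20$.

The expected number of samples needed to see $X_\tau$ is $\tau K/\zeta$. So Step 3 draws enough of them except with probability $1/(20v)$, and in that case $z_j\in Q$. A union bound over $J$ finishes the proof. □

**Lemma 10.** *If $\sigma$ is small enough and the event of Lemma 9 occurs, then some candidate has cost at most $(1+\epsilon)\Delta$.*

*Proof.* Suppose each part $T$ is served by a point $y_T$. By the centroid identity, the cost is $F_0+F(y)$, where
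$$F_0=\sum_T\Delta_1(T)\qquad\text{and}\qquad F(y)=\sum_T|T|\cdot D(m(T),y_T).$$
Let $\hat F(y)=\sum_Tw_TD(p_T,y_T)$ be the corresponding cost of the proxies. Lemma 9 and Minkowski's inequality give
$$\sqrt{F(y)}\le\sqrt{1+\sigma}\,\Big(\sqrt{\hat F(y)}+7\sigma\sqrt\Delta\Big),$$
and the same with $F$ and $\hat F$ exchanged. So if either is $O(\Delta)$, they differ by $O(\sigma)\Delta$. All implied constants in this proof are absolute. For $y^*_T=c_{j(T)}$, Lemma 8 now yields
$$F_0+\hat F(y^*)\le(1+O(\sigma))\Delta.\tag{6}$$

Let $I_j$ be the set of passive cells $B$ with $j(T_B)=j$. Apply Lemma 1(a) to each $I_j$, and use Lemma 7 and (6). This gives
$$\sum_{j=1}^k\max(|I_j|-1,0)\le\frac{g\cdot\hat F(y^*)}{(1-\sigma)\gamma\Delta}\le(1+O(\sigma))\,\frac g\gamma<t+1\tag{7}$$
for small $\sigma$, because $g<\gamma(t+1)$. The left side is an integer, so it is at most $t$.

Let $J'$ be the set of $j\in J$ for which both $Z_j$ and $I_j$ are nonempty. The number of parts with label $j$, reduced by one if $j\in J'$, is at most $1+\max(|I_j|-1,0)$. Hence
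$$|\mathcal T|-|J'|\le k+t .$$

For $j\in J'$, pick $B_j\in I_j$. These cells are distinct, and $y^*$ serves both $Z_j$ and $T_{B_j}$ by $c_j$. Therefore
$$\sum_{j\in J'}W\big((z_j,\omega_j),B_j\big)\le\hat F(y^*).\tag{8}$$

We replace them by distinct cells $B'_j\in L(z_j,\omega_j)$. First set $B'_j=B_j$ whenever $B_j$ is in its own list. For each remaining $j$, the list has $v$ cells, none with a larger merging cost than $B_j$. At most $v-1$ cells have been used so far, so we can take an unused one. Inequality (8) still holds for the $B'_j$.

Define $y$ as follows. For $j\in J'$, serve $Z_j$ and $T_{B'_j}$ by the weighted mean of their two proxies. Serve every other part by its own proxy. This uses at most $|\mathcal T|-|J'|\le k+t$ centers. They are obtained by one move for each nonempty $Z_j$, so they form a candidate.

By (8), $\hat F(y)\le\hat F(y^*)$. By (6), the cost of this candidate is at most $F_0+F(y)\le(1+O(\sigma))\Delta$. This is at most $(1+\epsilon)\Delta$ for small $\sigma$. □

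The candidate of Lemma 10 has cost at most $2\Delta$, so Lemma 4 evaluates it correctly with high probability. No candidate is ever undervalued, since each evaluation is the cost of an actual assignment. Thus one run of **FastAlg** succeeds with constant probability. We take the best of a constant number of runs, and apply Lemma 4 once more to obtain the nearest centers. This proves Theorem 1.

## 3 A quadratic lower bound for separation ratios below two

We now show that Theorem 1 with $t=0$ has no subquadratic counterpart for any $\gamma<1$. The proof uses a theorem of Rubinstein.

**Fact 3** ([18]). *Assume SETH for randomized algorithms. For every $\delta>0$ there are constants $\epsilon_0,C_0>0$ with the following property. Given two sets $U,V\subseteq\{\pm1\}^{d_0}$ of $N$ vectors each, with $d_0\le C_0\log N$, no $O(N^{2-\delta})$-time algorithm approximates the least Hamming distance between $U$ and $V$ within a factor $1+\epsilon_0$.*

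**Theorem 2.** *Assume SETH for randomized algorithms. For all constants $0<\gamma<1$ and $\delta>0$ there is a constant $\epsilon>0$ such that no algorithm with running time $O(n^{2-\delta})$ finds, with probability at least $2/3$, a set of $k$ centers of cost at most $(1+\epsilon)\cdot\Delta_k(P)$ on every $\gamma$-separable instance with $d=O(\log n)$ and $k=\Theta(n)$.*

*Proof.* Assume $\delta<1/2$, and take $\epsilon_0,C_0,U,V$ as in Fact 3. Choose a constant $\xi>0$ so small that a Hamming ball of radius $\xi d_0$ has at most $\sqrt N$ points. Enumerating these balls around $U$ solves the problem in time $\tilde O(N^{3/2})$ if the least distance is at most $\xi d_0$. So it suffices to find a pair whose distance is optimal up to an additive $\epsilon_0\xi d_0$.

Define the increasing function $\psi(w)=\frac{2w+1}{2w+2}$, and fix an integer $q\ge1$ with $2\psi(2q)\ge1+\gamma$. This is possible because $\gamma<1$. Give each $a\in U$ the multiplicity $w_a=3q$, and each $a\in V$ the multiplicity $w_a=2q$. For every $a$ in the disjoint union of $U$ and $V$, place $w_a$ points at the *site*
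$$p_a=\sqrt{\frac{\psi(w_a)}{w_a}}\cdot\Big(\sqrt{1-\kappa}\;f_a,\ \sqrt{\kappa/d_0}\;a\Big).$$
Here the $f_a$ are distinct standard basis vectors, and $\kappa$ is a small constant. Add one point at the origin, and let $k=2N-1$.

We need only consider partitions that keep each site together, since nearest-center assignments do so. Call a partition *mixed* if one part consists of the origin, a site of $U$ and a site of $V$, and every other part is a single site. Put
$$\beta=\frac{q\,(\psi(3q)-\psi(2q))}{5q+1}>0 .$$

*Claim.* Let $\kappa=0$. Every mixed partition costs $1-\beta$. Every other partition into at most $k$ parts costs at least $1$. Every partition into at most $k-1$ parts costs at least $1+\gamma$.

*Proof.* The sites are orthogonal. Two sites of multiplicities $w,w'$ have merging cost
$$\frac{w'\psi(w)+w\psi(w')}{w+w'}\ge\psi(2q).$$
If the sites occupy at most $2N-2$ parts, Lemma 1(a) shows that the cost is at least $2\psi(2q)\ge1+\gamma$. This covers all partitions into at most $k-1$ parts.

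Otherwise the sites occupy all $k$ parts, and exactly one part contains two sites. If the origin lies in a different part, it shares that part with one site, of some multiplicity $w$. The cost is then at least
$$\psi(2q)+\frac{\psi(w)}{w+1}\ge1-\frac1{4q+2}+\frac{5/6}{3q+1}\ge1 .$$

If the origin lies with the two sites, the cost is
$$\psi(w)+\psi(w')-\frac{w\psi(w)+w'\psi(w')}{1+w+w'}=1-\frac{(w-w')(\psi(w)-\psi(w'))}{1+w+w'},$$
where we used $(1+w)\psi(w)=w+\frac12$. This equals $1$ if $w=w'$, and $1-\beta$ otherwise. □

Now let $\kappa=\beta/4$. Compared with $\kappa=0$, every squared distance changes by a factor within $1\pm\kappa$. The cost of a partition is a nonnegative combination of squared distances, so it also changes by such a factor. Hence:

- mixed partitions cost at most $1-3\beta/4$;
- other partitions into at most $k$ parts cost at least $1-\beta/4$;
- partitions into at most $k-1$ parts cost at least $(1+\gamma)(1-\beta/4)$.

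The mixed partition that joins $a\in U$ and $b\in V$ costs exactly
$$w_a\|p_a\|^2+w_b\|p_b\|^2-\frac{\|w_ap_a+w_bp_b\|^2}{5q+1}=1-\beta-\beta'\cdot\frac{\langle a,b\rangle}{d_0},\tag{9}$$
where $\beta'=2\kappa q\sqrt{6\,\psi(3q)\,\psi(2q)}/(5q+1)$ is a positive constant.

Choose $\epsilon=\min(\beta/20,\ \beta'\epsilon_0\xi/2)$. Apply a Johnson–Lindenstrauss projection [15] to $O(\log N)$ dimensions, then scale and round to integer coordinates. With high probability, all squared distances are preserved within $1\pm\epsilon$, up to the common scale. Each site has $O(\log N)$ nonzero coordinates, so this takes $\tilde O(N)$ time. The resulting instance has $n=5qN+1$ points. It is $\gamma$-separable, because $(1-\epsilon)(1-\beta/4)\ge(1+\epsilon)(1-3\beta/4)$.

Suppose an algorithm finds $(1+\epsilon)$-approximate centers for it in time $O(n^{2-\delta})$. Lemma 4 gives the corresponding partition in time $\tilde O(N)$. Measured before the projection, this partition is optimal within a factor $(1+\epsilon)^2/(1-\epsilon)\le1+4\epsilon$. The optimum is less than $1$, so the additive error is at most $4\epsilon<\beta/2$. Hence the partition is mixed.

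By (9), its pair $(a,b)$ maximizes $\langle a,b\rangle$ up to an additive $4\epsilon d_0/\beta'$. The Hamming distance is $(d_0-\langle a,b\rangle)/2$, so it is optimal up to $2\epsilon d_0/\beta'\le\epsilon_0\xi d_0$. Repeating a constant number of times and keeping the closest pair contradicts Fact 3. □

## 4 Conclusions and Open Problems

Above separation ratio $2$, Euclidean $k$-means has an approximation scheme whose exponent is below $2$ for every accuracy. Below ratio $2$, no such scheme exists unless randomized SETH fails.

The folklore connection between $k=n-1$ and closest pairs explains the second term in the running time. Let $\gamma\ge1$. Take $n$ distinct points whose closest pair has squared distance $D_1$, while all other pairs have squared distance at least $\gamma D_1$. Then $\Delta_{n-1}=D_1/2$, and
$$\Delta_{n-2}\ge\min\Big(\frac{1+\gamma}2,\frac{1+2\gamma}3\Big)D_1=(1+\gamma)\,\Delta_{n-1}.$$
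So the instance is $\gamma$-separable. For $\gamma>1$, any approximation factor below $\gamma$ reveals the closest pair. A running time of $\tilde O(nd)$ in Theorem 1 with $t=0$ would therefore solve this constant-gap closest pair problem in near-linear time.

Some questions remain:

- What happens at $\gamma=1$? By the calculation above, this case contains the approximate closest pair problem. For that problem, the exponent of the best algorithms we know tends to $2$ as $\epsilon\to0$ [1], and we know of no matching lower bound for constant $\epsilon$ (see [16]).
- Can the dependence on $\epsilon$ be made practical? The enumeration in **FastAlg** contributes a very large power of $\log n$.
- Which of the other distance measures considered in [12] admit a similar threshold? Our hashing steps use Euclidean geometry.
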